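\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newcommand{\prob}{\mathrm{prob}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Finite sample guarantees for detectors with resetting: The role of dimension and overshoot}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The threshold of a memoryless anomaly detector is a quantile, and the number of samples needed to tune it does not depend on the nominal distribution. Many detectors, however, have a state that is reset after each alarm. We ask how many samples such a detector needs to reach a false alarm rate of $\alpha\pm\epsilon$ with probability $1-\rho$ when its inputs are independent with an unknown distribution. The CUSUM detector needs, to first order, no more samples than a memoryless detector. For the MEWMA detector with $d$ channels and small $\alpha$, the optimal sample size has the order $d\alpha\epsilon^{-2}\ln(1/\rho)$. It therefore grows linearly in the dimension, although only one scalar is estimated. For a general stable recursion matrix $A$ and an alarm statistic with weight matrix $Q$, finite guarantees exist for all false alarm rates if and only if $QA$ is symmetric and positive semidefinite. This holds exactly when no step response of the detector overshoots. Finally, we show that the CUSUM detector without resetting has no distribution-free guarantee for any sample size.
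\end{abstract}

\section{Introduction}
An anomaly detector is only as good as its threshold. A low threshold floods the operator with false alarms, while a high threshold hides faults and leaves room for stealthy attacks. The nominal distribution is rarely known, so the threshold is set from recorded data, and the operator has to decide in advance how much data to record.

For detectors with independent and identically distributed (i.i.d.) outputs, order statistics answer this question \cite{Wilks}. Umsonst, Ruths, and Sandberg \cite{URS} show that about $z_{\rho/2}^2\alpha(1-\alpha)/\epsilon^2$ samples bring the false alarm rate within $\epsilon$ of a target $\alpha$ with probability $1-\rho$. This number depends neither on the distribution, nor on the detector, nor on the number of sensors.

Small persistent anomalies call for detectors with memory. The standard choices are the cumulative sum (CUSUM) detector \cite{Page} and the multivariate exponentially weighted moving average (MEWMA) detector \cite{Lowry,Hawkins}, both of which are reset after an alarm. Their outputs are correlated and depend on the threshold, so the threshold is no longer a quantile of a fixed output distribution. The tuning of these two detectors is left open in \cite{URS}. So is the amount of correlated data needed for the CUSUM detector without resetting.

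In this work, we address both questions, and our contribution has three parts. First, we extend the order statistic to an estimator for any detector with resetting. Its sample size is controlled by one number, the inertia of the detector, and for the CUSUM detector we recover the leading term of \cite{URS}.

Second, we determine the optimal sample size of the MEWMA detector up to an absolute constant when the false alarm rate is small. It has the order of $d$ times the memoryless sample size. The upper bound rests on an inequality for exit times: whatever the noise distribution, no initial state keeps a MEWMA filter inside a centered ball more than $8(d+1)$ times as long, on average, as the origin does.

Third, we classify all MEWMA detectors with a general smoothing matrix. \emph{Such a detector has distribution-free finite guarantees for all false alarm rates if and only if none of its step responses overshoots.} For example, unequal smoothing weights on channels that are coupled in the alarm statistic destroy the guarantee. We also show that no amount of data is enough for the CUSUM detector without resetting. All lower bounds hold for every estimator, including those that resample the data.

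In the literature, detectors with memory are often tuned under a Gaussian model, see \cite{Murguia} for the CUSUM detector and \cite{Diko} for the univariate EWMA detector with estimated parameters. Knoth \cite{Knoth} computes worst-case run lengths of the Gaussian MEWMA detector, and Jung \cite{Jung} derives small-noise asymptotics for exit times of Gaussian autoregressions. Closest to our problem is the bootstrap method of Gandy and Kval{\o}y \cite{GK}, which applies to general detectors and unknown distributions. Its guarantee is asymptotic for a fixed distribution and does not provide a sample size. Monte Carlo calibration \cite{Zago} presupposes that nominal trajectories can be generated. Detectors built from e-values or p-values \cite{Ramdas,Nguyen} come with non-asymptotic bounds, but these are one-sided and allow the false alarm rate to lie far below the target. To the best of our knowledge, neither the dependence on the dimension nor the overshoot criterion has been established before. Our impossibility proofs use rare contamination in the manner of Bahadur and Savage \cite{BS}.

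\textit{Notation:} We write $\|\cdot\|$ for the Euclidean norm, $(t)_+=\max(t,0)$, and $\prob\{\cdot\}$, $\E\{\cdot\}$, and $\mathrm{Var}\{\cdot\}$ for probability, expectation, and variance. A standard Gaussian variable exceeds $z_{\rho/2}$ with probability $\rho/2$. A square matrix is stable if its spectral radius is less than one.

\section{Problem formulation}
In this section, we introduce the detectors, define their false alarm rate, and state the sample size problem.

\subsection{Tuning detectors with resetting}
A detector with input $r(k)\in\mathbb{R}^d$, state $x(k)$, and output $y_D(k)\in\mathbb{R}$ is given by known measurable maps,
\begin{align}\label{eq:det}
x(k)=f(x(k-1),r(k)),\quad y_D(k)=g(x(k)),
\end{align}
with $x(0)=0$. If $y_D(k)$ exceeds the threshold $J$, an alarm is raised and the state is reset to zero.

\begin{assumption}\label{as:iid}
The nominal inputs $r(k)$ are i.i.d.\ with an unknown distribution $P$.
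\end{assumption}

The run length and its mean are
\begin{align*}
\tau(J)=\inf\{k\geq1: y_D(k)>J\},\quad T(J)=\E\{\tau(J)\}.
\end{align*}
The alarms form a renewal process. Hence, the long-run false alarm rate is $a(J)=1/T(J)$, which is nonincreasing in $J$. For a memoryless detector, $a(J)=\prob\{y_D>J\}$.

The CUSUM detector with bias $\delta>0$ has the state space $[0,\infty)$ and is given by
\begin{align}\label{eq:cusum}
y_D(k)=x(k)=\big(x(k-1)+\|r(k)\|^2-\delta\big)_+ .
\end{align}
The general MEWMA detector has the state space $\mathbb{R}^d$ and is given by
\begin{equation}\label{eq:mewma}
\begin{aligned}
x(k)&=Ax(k-1)+r(k),\\
y_D(k)&=\big(x(k)^\top Qx(k)\big)^{1/2},
\end{aligned}
\end{equation}
where $A$ is stable and $Q$ is symmetric and positive definite. The \emph{standard} MEWMA detector has $A=\theta I$ with $\theta\in(0,1)$. It is customary to multiply $r(k)$ by the invertible smoothing matrix $I-A$, which we absorb into the unknown distribution.

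The change of coordinates $x\mapsto Q^{1/2}x$ replaces $Q$ by $I$ and $A$ by $Q^{1/2}AQ^{-1/2}$. The latter matrix is symmetric and positive semidefinite exactly when $QA$ is. Therefore, we take $Q=I$ in all proofs.

\subsection{The problem of the smallest sample size}
Let $\alpha\in(0,\frac12]$ be the target false alarm rate, which is $1-\gamma$ in the notation of \cite{URS}. Let $\epsilon\in(0,\alpha)$ and $\rho\in(0,1)$. We call $J$ \emph{acceptable} if $|a(J)-\alpha|\leq\epsilon$. The next assumption ensures that acceptable thresholds exist, and it replaces the continuity of the output distribution in \cite{URS}.

\begin{assumption}\label{as:cont}
The function $a$ takes every value in $(0,2\alpha)$.
\end{assumption}

An estimator is a real-valued, possibly randomized function $\tilde J$ of $N$ nominal inputs. It may depend on the detector and on $(\alpha,\epsilon,\rho)$, but not on $P$.

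\begin{problem}\label{pr:main}
Find the smallest $N$ for which some estimator satisfies
\begin{align*}
\prob\{|a(\tilde J)-\alpha|\leq\epsilon\}\geq1-\rho
\end{align*}
whenever Assumptions~\ref{as:iid} and~\ref{as:cont} hold. We denote this number by $N^\star$ and set $N^\star=\infty$ if there is none.
\end{problem}

Note that the outputs can be computed from the inputs. Lower bounds on $N^\star$ thus also apply to estimators that see only outputs.

\section{Finite sample guarantees}
We first derive a guarantee for general detectors. We then solve Problem~\ref{pr:main} up to a constant for the standard MEWMA detector and decide when $N^\star$ is finite for the general one.

\subsection{Finite guarantees from the inertia of a detector}
All our upper bounds use the following estimator, which has an integer parameter $m\leq N$. Start $m$ copies of \eqref{eq:det} at zero and never reset them. Each copy stores the largest output it has produced, with initial value $-\infty$. Feed each sample to the copy with the smallest stored value, breaking ties by index, while the other copies wait. After $N$ samples, let $\tilde J_m$ be the smallest stored value.

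For a memoryless detector, $\tilde J_m$ is the $m$th largest output, that is, an order statistic as in \cite{URS}. Advancing the lowest copy resembles the last-particle method of \cite{Guyader}, and the next proof uses an interleaving argument familiar from bandit problems \cite{Weber}.

\begin{lemma}\label{lem:law}
Let $S_m(J)$ be a sum of $m$ independent copies of $\tau(J)$. Then $\prob\{\tilde J_m>J\}=\prob\{S_m(J)\leq N\}$ for all $J$.
\end{lemma}
\begin{proof}
The copy that receives a sample is determined by the earlier samples. Hence, the distribution of $\tilde J_m$ is unchanged if each copy draws from its own independent i.i.d.\ sequence. These sequences define independent run lengths $\tau_1(J),\ldots,\tau_m(J)$. As long as some copy has not exceeded $J$, the next sample goes to such a copy. Therefore, all stored values first exceed $J$ after exactly $\sum_i\tau_i(J)$ samples.
\end{proof}

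Let $T_x(J)$ be the mean run length when \eqref{eq:det} starts at $x$. The slow reaction of a detector in an unfavorable state is known as inertia \cite{WM}, and we quantify it as follows.

\begin{definition}
A detector has inertia at most $H\geq1$ if
\begin{align*}
T_x(J)\leq H\,T(J)
\end{align*}
for every input distribution, every $J$ with $T(J)<\infty$, and every state $x$ with $g(x)\leq J$.
\end{definition}

For $H=1$, the next lemma is a familiar property of lifetimes that are new better than used in expectation \cite{BP}.

\begin{lemma}\label{lem:tail}
Let the inertia be at most $H$, and fix $J$ with $T=T(J)<\infty$. Then $\mathrm{Var}\{\tau\}\leq(2H-1)T^2-T$ and $\E\{\tau^3\}\leq6H^2T^3$. Further,
\begin{align}\label{eq:tail}
\exp\left(-\frac{(\sqrt t-\sqrt{mT})^2}{HT}\right)
\end{align}
bounds $\prob\{S_m\geq t\}$ for $t\geq mT$ and $\prob\{S_m\leq t\}$ for $0<t\leq mT$.
\end{lemma}
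\begin{proof}
Let $G(t)=\E\{(\tau-t)_+\}$. By the Markov property, $G(k)\leq HT\,\prob\{\tau>k\}$ for integers $k\geq0$. Summing over $k$ gives $\E\{\tau(\tau+1)\}/2\leq HT^2$, which is the variance bound.

For $t\in(k,k+1)$ we have $G(t)\leq G(k)\leq-HT\,G'(t)$. Hence, $G(t)\leq Te^{-t/(HT)}$, and $\E\{\tau^3\}=\int_0^\infty6tG(t)\,dt\leq6H^2T^3$. For every real $s<1/(HT)$, Taylor's formula gives
\begin{align}
\E\{e^{s\tau}\}&=1+sT+s^2\int_0^\infty e^{st}G(t)\,dt\nonumber\\
&\leq1+\frac{sT}{1-sHT}\leq\exp\left(\frac{sT}{1-sHT}\right).\label{eq:mgf}
\end{align}
Chernoff's bound with $1-sHT=\sqrt{mT/t}$ yields \eqref{eq:tail}.
\end{proof}

\begin{theorem}\label{thm:general}
Let the inertia be at most $H$. Then $\tilde J_m$ fulfills the guarantee in Problem~\ref{pr:main} with
\begin{align}\label{eq:N}
m=\left\lceil\frac{H\alpha(4\alpha+2\epsilon)}{\epsilon^2}\ln\frac2\rho\right\rceil,\quad N=\left\lfloor\frac m\alpha\right\rfloor.
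\end{align}
Moreover, for fixed $\alpha$ and $\rho$,
\begin{align}\label{eq:asym}
\limsup_{\epsilon\to0}\,\epsilon^2N^\star\leq z_{\rho/2}^2\,\alpha(2H-1-\alpha).
\end{align}
\end{theorem}
\begin{proof}
Choose $J_\pm$ with $a(J_\pm)=\alpha\pm\epsilon$. Every threshold in $[J_+,J_-]$ is acceptable. By Lemma~\ref{lem:law}, and since $S_m$ is an integer, the failure probability is at most
\begin{align}\label{eq:fail}
\prob\{S_m(J_+)>m/\alpha\}+\prob\{S_m(J_-)\leq m/\alpha\}.
\end{align}
By Lemma~\ref{lem:tail}, the two terms are at most $e^{-c_\pm}$, where
\begin{align*}
c_\pm=\frac{m\epsilon^2}{H\alpha(\sqrt{\alpha\pm\epsilon}+\sqrt\alpha)^2}\geq\frac{m\epsilon^2}{H\alpha(4\alpha+2\epsilon)}\geq\ln\frac2\rho.
\end{align*}
This proves the first claim.

Next, let $c>z_{\rho/2}$, $v=(2H-1-\alpha)/\alpha^2$, and $m=\lceil c^2v\alpha^4/\epsilon^2\rceil$. Then $|m/\alpha-mT(J_\pm)|/\sqrt m\to c\sqrt v$ as $\epsilon\to0$. Take any sequence of tolerances $\epsilon\to0$ and any sequence of input distributions satisfying Assumption~\ref{as:cont}. By Lemma~\ref{lem:tail}, the third moments of $\tau(J_\pm)$ are bounded, and along a subsequence their variances converge to limits in $[0,v]$. We apply Lyapunov's central limit theorem, or Chebyshev's inequality if the limit is zero. It shows that each term in \eqref{eq:fail} has a limit smaller than $\rho/2$ along this subsequence. Thus, \eqref{eq:fail} is at most $\rho$ for all small $\epsilon$, uniformly in $P$. Letting $c\downarrow z_{\rho/2}$ gives \eqref{eq:asym}.
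\end{proof}

The CUSUM recursion \eqref{eq:cusum} is nondecreasing in its initial state, so that $T_x(J)\leq T(J)$. This is the well-known ageing property of monotone Markov chains \cite{BC}. Hence, Theorem~\ref{thm:general} applies to the CUSUM detector with $H=1$, and the right-hand side of \eqref{eq:asym} is the leading constant of the best guarantee in \cite{URS}.

\subsection{Finite guarantees for the standard MEWMA detector}
The MEWMA detector has no such monotonicity. A nonzero state can cancel a part of each large input, and the state left behind by that input can do the same for the next one. To bound this effect, we observe the detector at the alarm times of a reference copy.

Fix $J\geq0$ with $T(J)<\infty$, and run \eqref{eq:mewma} from zero with resetting. Let $\tau_i$ be the length of the $i$th run and $W_i$ the state at its end, before the reset. The pairs $(\tau_i,W_i)$ are i.i.d.\ and $\|W_i\|>J$. For a given $X_0=x$, define
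\begin{equation}\label{eq:chain}
\begin{aligned}
X_i&=A^{\tau_i}X_{i-1}+W_i,\\
\sigma&=\inf\{i\geq1:\|X_i\|>J\}.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:embed}
It holds that $T_x(J)\leq T(J)\,\E\{\sigma\}$.
\end{lemma}
\begin{proof}
Feed the same inputs to a second copy, which starts at $x$ and is never reset. By linearity, its state at time $\tau_1+\cdots+\tau_i$ is $X_i$. Its run length is therefore at most $\tau_1+\cdots+\tau_\sigma$, and Wald's identity gives the claim.
\end{proof}

The dimension enters through the next lemma, which is an instance of Katona's method \cite{Katona} of deriving probability inequalities from Tur\'an's theorem.

\begin{lemma}\label{lem:turan}
If $X$ and $Y$ are i.i.d.\ vectors in $\mathbb{R}^d$, then $\prob\{X^\top Y\geq0\}\geq1/(d+1)$.
\end{lemma}
\begin{proof}
Draw $n$ copies of $X$ and join two of them by an edge if their inner product is negative. At most $d+1$ vectors in $\mathbb{R}^d$ have pairwise negative inner products, so the graph has no clique of size $d+2$. By Tur\'an's theorem, it has at most $(1-\frac1{d+1})\frac{n^2}2$ edges. Take expectations and let $n\to\infty$.
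\end{proof}

\begin{theorem}\label{thm:upper}
For every $\theta\in(0,1)$, the standard MEWMA detector has inertia at most $8(d+1)$. In particular, for $\epsilon\leq\alpha/10$,
\begin{align}\label{eq:upper}
N^\star\leq34\,\frac{(d+1)\alpha}{\epsilon^2}\ln\frac2\rho.
\end{align}
\end{theorem}
\begin{proof}
Write $\theta_i=\theta^{\tau_i}\in(0,1)$. Fix an integer $n\geq1$, let $\sigma_n=\min(\sigma,n)$ and $L=\E\{\sigma_n\}$, and define the probability measure
\begin{align*}
\nu(\mathcal S)=\frac1L\,\E\Big\{\sum_{i=0}^{\sigma_n-1}\mathbf 1_{\{X_i\in\mathcal S\}}\Big\}.
\end{align*}
For a fixed $y\in\mathbb{R}^d$, call step $i$ \emph{unsafe} if $\|\theta_iy+W_i\|>J$ and \emph{safe} otherwise. Let $\pi(y)$ be the probability that a step is unsafe. Since $(\theta_{i+1},W_{i+1})$ is independent of the earlier steps,
\begin{align}\label{eq:kill}
\int\pi\,d\nu=\frac1L\sum_{i=0}^{n-1}\prob\{\sigma=i+1\}\leq\frac1L.
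\end{align}

We claim that the slab $\mathcal S_y=\{x:0\leq x^\top y\leq\|y\|^2\}$ satisfies
\begin{align}\label{eq:slab}
\nu(\mathcal S_y)\leq\frac2L+2\pi(y).
\end{align}
For $y=0$ this holds because $\pi(0)=1$. Let $y\neq0$ and $u_i=X_i^\top y/\|y\|^2$. At a safe step, $\|\theta_iy+W_i\|\leq J<\|W_i\|$. Expanding the square gives $W_i^\top y<-\theta_i\|y\|^2/2$, and hence
\begin{align*}
u_i<\theta_i\left(u_{i-1}-\tfrac12\right).
\end{align*}
Consequently, if $u_i\in[0,1]$ and the following steps are safe, then $u_{i+1}<\frac12$, and the values from $u_{i+2}$ on are negative.

Cut the indices $0,\ldots,\sigma_n-1$ into blocks by starting a new block at each unsafe step. Each block contains at most two indices with $X_i\in\mathcal S_y$. By Wald's identity, the expected number of blocks is at most $1+L\pi(y)$. This proves \eqref{eq:slab}.

Now let $X$ and $Y$ be independent with distribution $\nu$. From \eqref{eq:kill} and \eqref{eq:slab} we get $\prob\{X\in\mathcal S_Y\}\leq4/L$. Since $X^\top Y\leq\max(\|X\|^2,\|Y\|^2)$, the event $X^\top Y\geq0$ implies $X\in\mathcal S_Y$ or $Y\in\mathcal S_X$. Lemma~\ref{lem:turan} then gives
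\begin{align*}
\frac1{d+1}\leq\prob\{X^\top Y\geq0\}\leq\frac8L.
\end{align*}
Letting $n\to\infty$, we obtain $\E\{\sigma\}\leq8(d+1)$, and Lemma~\ref{lem:embed} bounds the inertia. Finally, \eqref{eq:N} gives $N\leq33.6(d+1)\alpha\epsilon^{-2}\ln(2/\rho)+1/\alpha$, which implies \eqref{eq:upper}.
\end{proof}

\subsection{Optimality of the guarantee in the dimension}
We now show that the factor $d$ in \eqref{eq:upper} is needed by every estimator. The hard distributions have to satisfy Assumption~\ref{as:cont}. For later use, we verify this for the more general detector
\begin{align}\label{eq:lti}
x(k)=Ax(k-1)+Br(k),\quad y_D(k)=\|Cx(k)\|,
\end{align}
with $CB\neq0$. An \emph{outlier} is an input $(M+E)v$, where $M>0$ and $v$ are fixed, $CBv\neq0$, and $E$ is a standard exponential variable.

\begin{lemma}\label{lem:cont}
Let $P$ be a finite mixture in which each component is either the zero vector or a fixed vector times a scalar that has a density. If one component with weight $\kappa>0$ is an outlier, then the false alarm rate of \eqref{eq:lti} is continuous on $(0,\infty)$ and tends to zero as $J\to\infty$.
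\end{lemma}
\begin{proof}
Let $J>0$. From any state, the values of $E$ for which an outlier raises no alarm lie in an interval of length $2J/\|CBv\|$. Each step thus raises an alarm with probability at least $\kappa e^{-2J/\|CBv\|}$, so $T(J)<\infty$.

Given the components from which the inputs are drawn, the vector $Cx(k)$ without resetting is a combination of fixed vectors whose coefficients are independent and have densities. Since a line meets a sphere in at most two points, almost surely no output equals $J$. Hence, $\tau(\cdot)$ is almost surely constant near $J$, and dominated convergence shows that $T$ is continuous at $J$. Finally, $\tau(J)\uparrow\infty$ as $J\to\infty$.
\end{proof}

In the following construction, the inputs are rare jumps that end very close to the alarm boundary, in mutually obtuse directions. After a reset, the first jump passes without an alarm only with a probability of order $1/d$. If it passes, it shields the next jump, and the shielding lasts for about $d$ jumps. This rare event accounts for half of the mean run length, so its probability must be estimated accurately.

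\begin{theorem}\label{thm:lower}
Consider the standard MEWMA detector with $d\geq2$, and let $k_0=\lceil\ln(3d)/\ln(1/\theta)\rceil$. If $\alpha\leq1/(20dk_0)$, $\epsilon\leq\alpha/10$, and $\rho<1/4$, then
\begin{align}\label{eq:lower}
N^\star\geq\frac1{32}\,\frac{d\alpha}{\epsilon^2}\ln\frac1{4\rho}.
\end{align}
\end{theorem}
\begin{proof}
First, we construct the inputs. For $\beta\in(\frac1{2d},\frac1d)$ there are unit vectors $v_1,\ldots,v_d$ with $v_j^\top v_l=-\beta$ for $j\neq l$, because this Gram matrix is positive definite. Consider the countably many $c\in\mathbb{R}^d$ whose entries are finite, possibly empty, sums of powers of $\theta$ and which have at least two nonzero entries. For each of them, $\|\sum_jc_jv_j\|^2$ is a nonconstant affine function of $\beta$. We fix $\beta$ such that none of these norms equals one.

Let $\kappa=\alpha/(100d)$, $\eta\in(0,1)$, and $u\in(0,1)$. Under $P_u$, an input is
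\begin{itemize}
\item zero with probability $1-2\alpha$,
\item an outlier $(4+E)v_1$ with probability $\kappa$,
\item a \emph{jump} $(1+\eta U)v_j$ with probability $2\alpha-\kappa$.
\end{itemize}
The \emph{type} $j$ is uniform on $\{1,\ldots,d\}$. Independently, $U$ is uniform on $[0,\frac12]$ with probability $u$ and uniform on $[\frac12,1]$ otherwise. For $J\in(0,1)$ we have $a(J)=2\alpha$, so Assumption~\ref{as:cont} holds by Lemma~\ref{lem:cont}.

Second, we study the auxiliary system with $\eta=0$ and $J=1$. Let $t_1$ be the time of the first nonzero input, $\tau^\circ$ the run length, and $D=\E\{\tau^\circ-t_1\}$. Note that $D$ does not depend on $u$. It is finite because every outlier raises an alarm.

Suppose that the first nonzero input is a jump. It then raises no alarm. Call a later nonzero input \emph{regular} if it is a jump that arrives at least $k_0$ steps after the preceding jump and has a different type. We claim that no alarm occurs before the first irregular input. Assume that the state after a jump of type $j$ is $x=v_j+e$ with $\|x\|\leq1$ and $\|e\|\leq\theta^{k_0}$, which holds at $t_1$. After a regular jump of type $l$, the state is $v_l+sx$ with $0<s\leq\theta^{k_0}\leq1/(3d)$, and
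\begin{align*}
\|v_l+sx\|^2&\leq1+2s(-\beta+\theta^{k_0})+s^2\\
&\leq1+s(3\theta^{k_0}-2\beta)<1.
\end{align*}
The norm decreases between jumps, so the claim follows by induction.

Until the first irregular input, each nonzero input is irregular with conditional probability at most $\frac1d+2\alpha k_0+\frac\kappa{2\alpha}\leq\frac{1.105}d$. The mean time between nonzero inputs is $1/(2\alpha)$, so Wald's identity gives
\begin{align}\label{eq:D}
2\alpha D\geq\left(1-\frac\kappa{2\alpha}\right)\frac d{1.105}\geq0.9\,d.
\end{align}

Third, we return to $\eta>0$ and set $J_\eta=1+\eta/2$. In the auxiliary system, no output at a time $k\in(t_1,\tau^\circ]$ equals one. Indeed, an outlier gives an output above one, and after a single jump the output is below one. If there were several jumps, all of one type, then the second one gave an output above one and ended the run. If two types occurred, the choice of $\beta$ excludes the value one.

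Couple the two systems by using the same times, types, and outliers. Before any reset, their states differ by at most $\eta/(1-\theta)$. Let $U_1$ be the variable $U$ drawn at time $t_1$, which is independent of $(t_1,\tau^\circ)$. Then, almost surely, for all small $\eta$,
\begin{align*}
\tau(J_\eta)=t_1+(\tau^\circ-t_1)\mathbf 1_{\{U_1\leq1/2\}}.
\end{align*}
These run lengths are bounded by the time of the first outlier. By dominated convergence, under $P_u$,
\begin{align}\label{eq:limit}
\lim_{\eta\to0}T(J_\eta)=\frac1{2\alpha}+uD.
\end{align}

Finally, we apply Le Cam's two-point method \cite{Tsybakov}. Let
\begin{align*}
\bar u=\frac1{2\alpha D}\leq\frac1{0.9d}\leq\frac59,\quad \omega=1+\frac{9\epsilon}{4\alpha}>\frac{\alpha+\epsilon}{\alpha-\epsilon},
\end{align*}
and set $u_0=\bar u/\omega$ and $u_1=\bar u\omega\leq0.681$. The limit \eqref{eq:limit} is below $1/(\alpha+\epsilon)$ for $u_0$ and above $1/(\alpha-\epsilon)$ for $u_1$. Hence, we can fix $\eta$ such that all acceptable thresholds lie above $J_\eta$ under $P_{u_0}$ and below $J_\eta$ under $P_{u_1}$.

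If an estimator fulfills the guarantee with $N$ samples, then the event $\{\tilde J>J_\eta\}$ has probability at least $1-\rho$ under $P_{u_0}$ and at most $\rho$ under $P_{u_1}$. Write $\int\sqrt{dP_{u_0}\,dP_{u_1}}=1-\Delta$. The Cauchy--Schwarz inequality on this event and on its complement gives $(1-\Delta)^N\leq2\sqrt\rho$. Using $u_0u_1=\bar u^2$ and $u_1-u_0\leq4.5\,\bar u\epsilon/\alpha$, we find
\begin{align*}
\Delta&\leq\alpha\left[(\sqrt{u_1}-\sqrt{u_0})^2+(\sqrt{1-u_0}-\sqrt{1-u_1})^2\right]\\
&\leq\frac{\alpha(u_1-u_0)^2}4\left(\frac1{\bar u}+\frac1{1-u_1}\right)\leq\frac{15.5\,\epsilon^2}{d\alpha}.
\end{align*}
In particular, $\Delta<0.01$, so that $-\ln(1-\Delta)\leq16\epsilon^2/(d\alpha)$. Taking logarithms yields \eqref{eq:lower}.
\end{proof}

\subsection{Finite guarantees for general smoothing matrices}
For a general matrix $A$, a guarantee can fail to exist at all. The step response of \eqref{eq:lti} to a constant input $b$ is $s_b(k)=\|C\sum_{j=0}^{k-1}A^jBb\|$. We say that it \emph{overshoots} if $\sup_ks_b(k)>\lim_{k\to\infty}s_b(k)$.

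\begin{proposition}\label{prop:overshoot}
Let $A$ be stable and $CB\neq0$, and assume that some step response of \eqref{eq:lti} overshoots. Then there is $\alpha_0>0$ such that $N^\star=\infty$ for all $\alpha\leq\alpha_0$, $\epsilon\in(0,\alpha)$, and $\rho\in(0,1)$.
\end{proposition}
\begin{proof}
Scale $b$ such that $\max_ks_b(k)=1$. Choose $\zeta\in(0,\frac13)$ and an integer $K$ such that $s_b(k)\leq1-3\zeta$ for $k>K$, and set $\alpha_0=1/(2K)$. Let $P_0$ be the distribution of $\xi b$, where $\xi$ is uniform on a short interval around one. By stability, the interval can be chosen such that $|y_D(k)-s_b(k)|\leq\zeta$ for all $k$ in the absence of resets.

Under $P_0$, a threshold $J<1-\zeta$ is exceeded by time $K$, and a threshold $J\geq1-\zeta$ cannot be exceeded after time $K$. Thus, for every $J$, the run length $\tau^0(J)$ under $P_0$ lies in $\{1,\ldots,K\}\cup\{\infty\}$. Let $q(J)=\prob\{\tau^0(J)=\infty\}$.

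The states reachable under $P_0$ are bounded. We can therefore choose an outlier that gives an output above $2$ from each of them. Let $P_\kappa$ draw this outlier with probability $\kappa$ and draw from $P_0$ otherwise. Under $P_\kappa$, and for $J\leq2$,
\begin{align}\label{eq:Tkappa}
T(J)=\sum_{k\geq0}(1-\kappa)^k\prob\{\tau^0(J)>k\}=\frac{q(J)}\kappa+R,
\end{align}
where $0\leq R\leq K$. For $J<1-\zeta$ this gives $a(J)\geq1/K\geq2\alpha$, so $P_\kappa$ satisfies Assumption~\ref{as:cont} by Lemma~\ref{lem:cont}.

Let $\kappa<\alpha-\epsilon$. Since $a(2)=\kappa$, all acceptable thresholds are below $2$. By \eqref{eq:Tkappa}, they satisfy $c_1\kappa\leq q(J)\leq c_2\kappa$, where
\begin{align*}
c_1=\frac1{\alpha+\epsilon}-K>0,\quad c_2=\frac1{\alpha-\epsilon}.
\end{align*}
Choose $\kappa_1>\cdots>\kappa_n>0$ with $c_2\kappa_{i+1}<c_1\kappa_i$. The sets of acceptable thresholds for $P_{\kappa_1},\ldots,P_{\kappa_n}$ are then disjoint.

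Fix $N$ and an estimator. With samples from $P_0$, the estimator hits one of these sets, say the $i$th, with probability at most $1/n$. Under $P_{\kappa_i}$, the sample contains an outlier with probability at most $N\kappa_1$. The estimator thus succeeds under $P_{\kappa_i}$ with probability at most $1/n+N\kappa_1$. This is below $1-\rho$ for large $n$ and small $\kappa_1$.
\end{proof}

To express overshoot in terms of $A$, we use a known characterization of positive semidefinite matrices \cite{DR,Johnson}. We include a short proof of the real case.

\begin{lemma}\label{lem:accretive}
If $x^\top A^kx\geq0$ for all $x\in\mathbb{R}^d$ and $k\geq1$, then $A$ is symmetric and positive semidefinite.
\end{lemma}
\begin{proof}
Call a matrix accretive if its symmetric part is positive semidefinite. A nilpotent accretive matrix has trace zero. It is therefore skew-symmetric, and hence zero. Each eigenvalue $\mu$ of $A$ satisfies $\mathrm{Re}\,\mu^k\geq0$ for all $k$, so it is real and nonnegative. If all eigenvalues vanish, then $A=0$. Otherwise, scale $A$ such that its largest eigenvalue is one.

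If the largest Jordan block of this eigenvalue had size $p\geq2$, then $k^{1-p}A^k$ would converge to a nonzero nilpotent accretive matrix, which is impossible. Hence, $A^k$ converges to an accretive projection $\Pi$ onto $\ker(A-I)$. For $x$ in the range of $\Pi$ and $y\in\ker\Pi$, we get $\|x\|^2+t\,x^\top y\geq0$ for all real $t$, so that $x^\top y=0$. Thus, $A$ is the orthogonal sum of an identity and its restriction to $\ker\Pi$. Induction on the dimension completes the proof.
\end{proof}

\begin{theorem}\label{thm:dichotomy}
For the general MEWMA detector \eqref{eq:mewma}, the following statements are equivalent.
\begin{enumerate}
\item $N^\star<\infty$ for all $\alpha$, $\epsilon$, and $\rho$.
\item No step response overshoots.
\item $QA$ is symmetric and positive semidefinite.
\item The inertia is finite.
\end{enumerate}
If they hold, the inertia is bounded by a constant that depends only on $d$. If they fail, then $N^\star=\infty$ for all sufficiently small $\alpha$ and all $\epsilon\in(0,\alpha)$ and $\rho\in(0,1)$.
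\end{theorem}
\begin{proof}
Theorem~\ref{thm:general} shows that 4) implies 1). Proposition~\ref{prop:overshoot} shows that 1) implies 2), and it also gives the last claim.

Assume 2). The constant input $(I-A)c$ gives $x(k)=(I-A^k)c$, which converges to $c$. Hence, $\|(I-A^k)c\|\leq\|c\|$, that is, $2c^\top A^kc\geq\|A^kc\|^2$, for all $c$ and $k$. Lemma~\ref{lem:accretive} yields 3).

It remains to show that 3) implies 4). In suitable orthonormal coordinates, $A$ is diagonal with entries in $[0,1)$. Consider \eqref{eq:chain} with an arbitrary $X_0$. Some closed orthant contains $W_1$ with probability at least $2^{-d}$. After changing signs of coordinates, it is the nonnegative orthant. Let $\ell$ be the smallest positive integer for which $n=d\ell+1$ satisfies
\begin{align}\label{eq:ell}
d\,n(n+1)2^{-\ell}\leq\tfrac12.
\end{align}
We condition on the event that $W_1,\ldots,W_n$ lie in this orthant. This event has probability at least $2^{-dn}$, and given it, the pairs $(\tau_i,W_i)$, $i\leq n$, are still i.i.d.

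Fix a coordinate with diagonal entry $\mu$, and let $\xi_i$ and $w_i\geq0$ be the entries of $X_i$ and $W_i$ in this coordinate. Call step $i\leq n$ \emph{deficient} if $|\xi_i|<w_i$. If $\mu=0$ or $\xi_0\geq0$, no step is deficient. Otherwise, the variables $s_i=\mu^{-\tau_i}w_i\geq w_i$ are i.i.d.\ and
\begin{align*}
\xi_i=\mu^{\tau_i}(\xi_{i-1}+s_i).
\end{align*}
Once $\xi_i$ is nonnegative, it stays nonnegative. Let $p\leq n$ be the last index with $\xi_p<0$. Then no step after $p+1$ is deficient. For $1\leq i\leq p$ we have $s_i<|\xi_{i-1}|$ and $|\xi_i|\leq|\xi_{i-1}|$. Therefore, if step $i$ is deficient and $i<l\leq p$, then
\begin{align*}
s_l<|\xi_{l-1}|\leq|\xi_i|<w_i\leq s_i.
\end{align*}
Thus, every deficient step $i\leq p$ is a strict upper record of the reversed sequence $s_p,\ldots,s_1$. If $R_j$ denotes the number of strict upper records of $s_j,\ldots,s_1$, there are at most $1+\max_{j\leq n}R_j$ deficient steps.

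Fix $j$ and break ties at random, which can only add records. By R\'enyi's theorem \cite{Renyi}, the record indicators are then independent with means $1,\frac12,\ldots,\frac1j$. Hence, $\E\{2^{R_j}\}\leq\prod_{i\leq j}(1+\frac1i)=j+1$, and Markov's inequality gives
\begin{align*}
\prob\{\max_{j\leq n}R_j\geq\ell\}\leq n(n+1)2^{-\ell}.
\end{align*}
By \eqref{eq:ell}, with conditional probability at least $\frac12$ each of the $d$ coordinates has at most $\ell$ deficient steps. Since $n>d\ell$, some step $i$ is then deficient in no coordinate, and $\|X_i\|\geq\|W_i\|>J$.

We conclude that $\prob\{\sigma\leq n\}\geq2^{-dn-1}$ for every $X_0$. By the Markov property, $\E\{\sigma\}\leq n2^{dn+1}$, and Lemma~\ref{lem:embed} shows that the inertia is at most this number.
\end{proof}

\subsection{Discussion and comparison of the guarantees}
We first compare the detectors above with the CUSUM detector without resetting, which is used in the experiments of \cite{URS}. For this detector, even a one-sided guarantee is impossible.

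\begin{proposition}\label{prop:noreset}
Consider \eqref{eq:cusum} without resetting. For every $N\geq1$, every estimator, and every $\eta\in(0,1)$, there is a bounded input distribution with $\E\{\|r\|^2\}<\delta$ that has the following property. With probability at least $1-\eta$, the long-run false alarm rate at $\tilde J$ exceeds $1-\eta$.
\end{proposition}
\begin{proof}
Let $r$ have a fixed direction and $\|r\|^2=\delta U+sV$. Here $U$ is uniform on $[0,1]$ and $V$ is an independent Bernoulli variable with mean $\kappa=\eta/(2N)$. Choose $J_0$ such that $\prob\{\tilde J\leq J_0\}\geq1-\eta/2$ when $s=0$. Since $N\kappa=\eta/2$, this probability is at least $1-\eta$ for every $s\geq0$.

For $s<s^\star=\delta/(2\kappa)$, the increments $\|r\|^2-\delta$ have a negative mean. The long-run false alarm rate at $J$ is then $\prob\{M_s>J\}$, where $M_s$ is the supremum of the random walk with these increments \cite{Asmussen}. As $s\uparrow s^\star$, $M_s$ increases to the supremum of a nondegenerate zero-mean random walk, which is almost surely infinite. Hence, $\prob\{M_s>J_0\}>1-\eta$ for some $s<s^\star$.
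\end{proof}

The question in \cite{URS} about the minimum size of the correlated data set thus has no finite distribution-free answer for a trajectory started at zero, however it is subsampled. Resetting the same detector removes the obstruction and, by \eqref{eq:asym}, restores the memoryless sample size to first order.

For the standard MEWMA detector, \eqref{eq:upper} and \eqref{eq:lower} agree up to an absolute constant in $d$, $\alpha$, $\epsilon$, and $\rho\leq\frac18$ throughout the range of Theorem~\ref{thm:lower}. The constants themselves are far apart, and we have not optimized them.

Theorem~\ref{thm:dichotomy} gives a design rule for unequal smoothing weights $\lambda_j\in(0,1]$. In \cite{Lowry}, $A=\mathrm{diag}(1-\lambda_j)$ and $Q$ is computed from a positive definite design covariance $\Sigma$ through
\begin{align*}
(Q^{-1})_{jl}=\frac{\lambda_j\lambda_l\Sigma_{jl}}{\lambda_j+\lambda_l-\lambda_j\lambda_l}.
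\end{align*}
The eigenvalues of $A$ are nonnegative, so statement 3) holds exactly when $AQ^{-1}$ is symmetric. This design therefore has finite guarantees for all $\alpha$ if and only if $(\lambda_j-\lambda_l)\Sigma_{jl}=0$ for all $j$ and $l$.

Note that the negative results concern the worst case over distributions, and the hard distributions are far from Gaussian. Further, Problem~\ref{pr:main} is two-sided, so Proposition~\ref{prop:overshoot} does not rule out conservative thresholds.

\section{Numerical examples}
In this section, we evaluate the sample sizes and illustrate the overshoot criterion. All numbers follow from the formulas, and no simulation is involved.

\subsection{Evaluation of the sample sizes}
We take $\alpha=0.05$, $\epsilon=0.01$, and $\rho=0.05$. For i.i.d.\ outputs, the smallest and largest sample sizes in \cite{URS} are then $2180$ and $18460$. For the CUSUM detector with resetting, \eqref{eq:N} gives $m=406$ and $N=8120$, for every $d$ and $\delta$.

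This can be improved by omitting the last inequality in \eqref{eq:mgf}, which for $H=1$ leaves $\E\{e^{s\tau}\}\leq1/(1-sT)$. The two terms in \eqref{eq:fail} are then at most $e^{-m(t-1-\ln t)}$ with $t=1.2$ and $t=0.8$. For $m=190$ their sum is below $0.048$, so $N=3800$ samples suffice. For the standard MEWMA detector with $d=2$, \eqref{eq:N} with $H=24$ gives $N=194780$, for every $\theta$.

\subsection{A detector without a finite guarantee}
Consider \eqref{eq:mewma} with
\begin{align*}
A=\begin{bmatrix}0.5&0\\0&0.9\end{bmatrix},\quad Q=\begin{bmatrix}1&-0.5\\-0.5&1\end{bmatrix}.
\end{align*}
The constant input $(1,\,0.1)^\top$ gives $x(k)=(2-2\cdot0.5^k,\,1-0.9^k)^\top$. Both channels are monotone, but $y_D(6)^2\approx3.17$ while $y_D(k)^2\to3$. By Theorem~\ref{thm:dichotomy}, no sample size guarantees a small false alarm rate to within $\epsilon<\alpha$. Using equal smoothing weights or a diagonal $Q$ restores a finite guarantee.

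\section{Conclusion}
We studied how much nominal data is needed to tune a detector whose output depends on its own threshold. The CUSUM detector with resetting needs, to first order, no more data than a memoryless detector, while without resetting no amount of data is enough. For small false alarm rates, the standard MEWMA detector needs more data by a factor of the order of its dimension. A general MEWMA detector has finite guarantees for all false alarm rates exactly when its step responses do not overshoot.

Several questions remain open. For unequal smoothing weights, the proof of Theorem~\ref{thm:dichotomy} bounds the inertia only by $2^{O(d^2\ln(2d))}$, and we do not know whether a bound linear in $d$ holds. For general filters of the form \eqref{eq:lti}, we have shown only that the absence of overshoot is necessary. Finally, our guarantees assume i.i.d.\ detector inputs, and correlated residuals are not covered.

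\end{document}
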